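\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CMMD}{\mathrm{CMMD}}
\newcommand{\IMMD}{\mathrm{IMMD}}
\newcommand{\CW}{\mathrm{CW}}
\newcommand{\wm}{w_{\max}}
\DeclareMathOperator{\tr}{tr}

\title{Contrastive Learning and Domain Adaptation:\\ Sharp Guarantees at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how much Domain Adaptation is guaranteed by a small contrastive loss. Quintana et al.\ related contrastive losses to the Class-wise Maximum Mean Discrepancy (CMMD) through an expansion at high temperature $\tau$. We prove that the excess Supervised Contrastive loss is at least $\log\cosh(\CMMD^2/4\tau)$, for every temperature, class prior and embedding dimension. When there are many more labels than the sphere can separate, the bound improves to $(1-o(1))\,\CMMD^2/4\tau$, with no additive error. Each inequality is optimal in its regime. Both apply to the NT-Xent loss if the augmentations resample the domain, and can fail if they do not. We also treat finite batches, and bound the class-wise Wasserstein distance with the optimal dependence on the dimension. For balanced classes and large enough dimension, we give the exact trade-off between the loss, the CMMD and class-separability, at every temperature and batch size.
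\end{abstract}

\section{Introduction}

A classifier trained on images from one scanner or one processing pipeline often degrades on images from another. Many Domain Adaptation (DA) methods address this by looking for features whose distribution, within each class, does not depend on the domain. The Class-wise Maximum Mean Discrepancy (CMMD) is a common measure of the distance to this goal.

Contrastive Learning (CL) attracts the features of positive pairs and repels the others. If positive pairs cross domains, it should therefore reduce the CMMD. \citet[Lemma~2.4]{quintana} supported this idea with an expansion: at high temperature $\tau$, the rescaled loss $\tau\Lo$ is approximately $\frac14\CMMD^2$ plus three similarity terms. These terms also depend on the encoder, so the expansion does not by itself bound the CMMD. Moreover, training takes place at low temperature, between $0.1$ and $0.5$ in their own classification experiments.

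We ask for the largest CMMD that an encoder can have when its loss exceeds the optimum by a given amount. The answer has two regimes. The linear law with constant $\frac14$ is correct at high temperature if no class dominates, and at any temperature if the labels crowd the sphere. When the sphere has room to separate the labels, the correct law is a $\log\cosh$, whatever the class prior and the dimension.

\subsection{Related work}

\paragraph{Domain Adaptation.} Class-wise discrepancies have been used directly as training objectives \citep{kang}. The closest work to ours is \citet{quintana}. Besides the expansion above, it bounds an inter-class discrepancy by the loss, up to a remainder with an unspecified constant (Lemma~2.5 there). \citet{yeom} bound a class-wise Wasserstein distance by a centroid-based contrastive loss and a separate within-class scatter term. Our bounds have no such term, because the loss itself controls the scatter. \citet{shen} showed that self-supervised pre-training need not give domain-invariant features. Our counterexample for the NT-Xent loss is an elementary case of their observation.

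\paragraph{Contrastive Learning.} The exact minimizers of the NT-Xent loss \citep{chen} and of the Supervised Contrastive loss \citep{khosla} are well studied. Balanced classes collapse to the vertices of a regular simplex \citep{graf}, and mixtures of the two losses give nested simplices \citep{lee}. \citet{behnia} and \citet{nguyen} treat imbalanced classes in large dimension. \citet{awasthi} prove collapse in any dimension by replacing each class with a random representative, a device that we borrow. We need more than a description of the minimizers, namely the rate at which the loss grows away from them.

The decomposition into alignment and uniformity \citep{wangisola,zhao} gives one such rate. It bounds the misalignment by the gap between the loss and the value of an aligned, perfectly uniform encoder. With finitely many classes or training images that value is not attained, and the bound stays positive even at a global minimizer. Our bounds use the gap to the true minimum.

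\paragraph{Couplings and diversity.} We use two results from outside CL. One is the maximum diversity theorem of \citet{leinstermeckes} and \citet{leinsterroff}. The other is the Gaussian extremal inequality for self-couplings of \citet{zou}, which enters only Theorem~\ref{thm:cov}. Neither is a contribution of this work. Appendix~\ref{app:lemmas} includes short proofs of the forms that we need.

\subsection{Main contributions}

\begin{itemize}
\item We bound the CMMD by the excess loss alone, for every temperature, class prior and dimension (Theorem~\ref{thm:main}). We show that the bounds are optimal (Theorem~\ref{thm:sharp}) and give a version for finite batches (Theorem~\ref{thm:batch}).
\item We give a condition on the augmentations under which the NT-Xent loss has the same guarantees, and show that it cannot be dropped (Corollary~\ref{cor:ntxent}).
\item We go beyond the matching of means. The excess loss controls the whole spectrum of the within-class covariances and the class-wise Wasserstein distance, optimally up to absolute constants (Theorem~\ref{thm:cov}).
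\item For balanced classes, we replace both lemmas of \citet{quintana} by one inequality with no remainder. In large enough dimension it is attained at every feasible value of the two discrepancies (Theorem~\ref{thm:exact}).
\end{itemize}

\section{Contrastive Learning and dissimilarity measures}

We keep the setting of \citet{quintana}. Two equiprobable labeled domains $\mathcal D_0,\mathcal D_1$ share a class prior $w_1,\dots,w_K>0$, with $K\ge2$ and $\wm=\max_cw_c$. An encoder $\phi$ is a measurable map from the instances to the unit sphere $\Sp\subset\mathbb R^m$, $m\ge2$. Let $P_{d,c}$ be the law of $\phi(X)$ in domain $d$ and class $c$, and set
\[
P_c=\tfrac12(P_{0,c}+P_{1,c}),\qquad P=\sum_cw_cP_c .
\]
The means of these laws are $\mu_{d,c}$, $\mu_c$ and $\mu$. The covariance matrix of $P_c$ is $\Sigma_c$, and the within-class variance is $v=\sum_cw_c\tr\Sigma_c=1-\sum_cw_c\|\mu_c\|^2$. We write $\beta=1/\tau$.

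\subsection{Contrastive Learning}

\begin{definition}[Contrastive losses]
For a batch $\B$ with features $z_i$, let $\mathcal P(i)$ be the set of indices $j\neq i$ with the same label as $i$. The Supervised Contrastive loss and its population version are
\begin{align}
\Lo_\B&=\frac1{|\B|}\sum_i\Big[\log\sum_{l\ne i}e^{\beta z_i\cdot z_l}-\frac{\beta}{|\mathcal P(i)|}\sum_{j\in\mathcal P(i)}z_i\cdot z_j\Big],\label{eq:batch}\\
\Lo&=\E_{Z\sim P}\log\E_{Z'\sim P}\,e^{\beta Z\cdot Z'}-\beta\sum_cw_c\,\E_{Z,Z'\sim P_c}[Z\cdot Z'],\label{eq:pop}
\end{align}
where $Z$ and $Z'$ are independent. For the NT-Xent loss the instances are augmented views, and the label of a view is the training image it comes from.
\end{definition}

Equation~\eqref{eq:pop} is the large-batch limit of $\Lo_\B-\log(|\B|-1)$, and is the quantity that \citet{quintana} expand. For a measure $\nu$ on $\Sp$, put
\[
g(z,z')=e^{\beta(z\cdot z'-1)}\in(0,1],\qquad g_\nu(z)=\int g(z,z')\,d\nu(z'),\qquad U(\nu)=\int\log g_\nu\,d\nu .
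\]
The decomposition of \citet{wangisola} then reads
\begin{equation}\label{eq:dec}
\Lo=\beta v+U(P).
\end{equation}

\begin{definition}[Excess loss]
The excess loss is $\Ex=\Lo-\Lo^\star$, where
\[
\Lo^\star=\min_{u_1,\dots,u_K\in\Sp}U\Big(\sum_cw_c\delta_{u_c}\Big).
\]
\end{definition}

By Lemma~\ref{lem:round}, $\Lo^\star$ is the minimum of $\Lo$ over all feature laws. It is thus the minimum over all encoders when the instance determines the label. Our inequalities do not need this assumption.

The two regimes are distinguished by one number. If $\sigma$ is the uniform law on $\Sp$, then $g_\sigma$ is a constant, which we call $\omega$. One may think of $1/\omega$ as the number of labels that the sphere can separate at temperature $\tau$. For fixed $m$, $\omega\to0$ as $\tau\to0$. Also $e^{-\beta}\le\omega\le e^{-\beta+\beta^2/(2m)}$, because a coordinate of a uniform point is symmetric and has even moments at most those of $\mathcal N(0,1/m)$.

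\subsection{Contrastive Learning and Domain Adaptation}

\begin{definition}[CMMD]
$\CMMD^2=\sum_cw_c\|\mu_{0,c}-\mu_{1,c}\|^2$.
\end{definition}

Throughout, we write
\[
s_c=\tfrac14\|\mu_{0,c}-\mu_{1,c}\|^2,\qquad s=\sum_cw_cs_c,\qquad x=\beta s=\frac{\CMMD^2}{4\tau}.
\]
The law of total variance gives $s\le v$. By \eqref{eq:dec}, $\tau\Lo=\frac14\CMMD^2+(v-s)+\tau U(P)$, and expanding the last term in $1/\tau$ gives the lemma of \citet{quintana}. The difficulty is that separating the domains spreads the features, which can lower $U(P)$. Our main result limits this compensation (proof in Appendix~\ref{app:main}).

\begin{theorem}\label{thm:main}
For every $\tau>0$, every $m\geq2$, every class prior and every encoder,
\begin{align}
\Ex&\ \ge\ \log\cosh\Big(\frac{\CMMD^2}{4\tau}\Big),\label{eq:cosh}\\
\Ex&\ \ge\ \Big(1-\frac{30\,\wm}{\omega}\Big)\frac{\CMMD^2}{4\tau}.\label{eq:lin}
\end{align}
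In particular, $\CMMD^2\le4\tau\operatorname{arccosh}(e^{\Ex})\le4\tau(\sqrt{2\Ex}+\Ex)$. Inequality~\eqref{eq:lin} also holds with $4v$ in place of $\CMMD^2$.
\end{theorem}

Inequality~\eqref{eq:cosh} involves neither the number of classes, nor their proportions, nor the dimension. In particular, it applies when $m<K-1$, where the minimizers are in general unknown. To state its optimality, for $0\le x\le1/\tau$ let $\Gamma(x)$ be the infimum of $\Ex$ over all feature laws with $\CMMD^2=4\tau x$. The next result is proved in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
For every $\tau$, $m$, class prior and $x\in[0,1/\tau]$:
\begin{enumerate}
\item[(a)] $0\le\Gamma(x)-\log\cosh x\le\log(1+2K\omega)$;
\item[(b)] $|\Gamma(x)-x|\le\log(1+\wm/\omega)$;
\item[(c)] if $\wm\le\frac12$, then $|\Gamma(x)-x|\le1/(2\tau^2)$.
\end{enumerate}
The upper bounds on $\Gamma$ are met by features that depend only on the class and the domain.
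\end{theorem}

By (a), for each fixed prior and dimension, $\Gamma-\log\cosh$ tends to zero uniformly as $\tau\to0$. Hence no larger function of $x$ can replace $\log\cosh$ in \eqref{eq:cosh} at all temperatures. By (b), the linear law takes over when $\wm\ll\omega$. By (c), the smallest value of $\tau\Ex$ is within $1/(2\tau)$ of $\frac14\CMMD^2$, which is the rigorous form of the high-temperature prediction.

The bound survives for the batches used in training (proof in Appendix~\ref{app:batch}).

\begin{theorem}\label{thm:batch}
Let $\B$ consist of independent samples, $n_c\ge n\ge2$ from each domain for each class $c$. Let $\Lo_\B^\star$ be the minimum of \eqref{eq:batch} over all unit vectors $z_i$. Then, for every $\tau$, $m$ and encoder,
\[
\E\,\Lo_\B-\Lo_\B^\star\ \ge\ \frac{2n-2}{2n-1}\,\log\cosh\Big(\frac{\CMMD^2}{4\tau}\Big),
\]
where the CMMD is the population one, with weights $w_c=2n_c/|\B|$.
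\end{theorem}

For the NT-Xent loss, the derivation of \citet{quintana} identifies positive pairs with pairs from the same class. Two views of one image are not distributed in this way, and a hypothesis on the augmentations is needed (proof in Appendix~\ref{app:ntxent}).

\begin{corollary}\label{cor:ntxent}
Let $\Ex$ be the excess population NT-Xent loss on $N$ equiprobable images. Compute the CMMD with respect to any partition of the images into classes.
\begin{enumerate}
\item[(a)] If a view of each image falls in either domain with probability $\frac12$, then \eqref{eq:cosh} holds and
\[
\tau\Ex\ \ge\ \frac14\Big(1-\frac{30\,e^{1/\tau}}N\Big)\CMMD^2 .
\]
\item[(b)] There is a dataset with domain-preserving augmentations on which, at every temperature, a global minimizer has $\CMMD^2>2$.
\end{enumerate}
\end{corollary}

\subsection{Contrastive Learning and distribution matching}

The CMMD compares only means, and can vanish when the two domains have disjoint supports. We therefore consider a stronger measure.

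\begin{definition}[Class-wise Wasserstein distance]
$\CW^2=\sum_cw_cW_2^2(P_{0,c},P_{1,c})$, where $W_2$ is the quadratic Wasserstein distance for the Euclidean metric.
\end{definition}

If a downstream loss is $1$-Lipschitz in the features, its risks on the two domains differ by at most $\CW$. For $y\ge0$ define
\[
G(y)=\max_{0\le\rho<1}\big[\rho y+\tfrac12\log(1-\rho^2)\big].
\]
This function behaves like $y^2/2$ near zero and like $y$ at infinity. It acts on matrices through their eigenvalues. The next result is proved in Appendix~\ref{app:cov}.

\begin{theorem}\label{thm:cov}
For every $\tau$, $m$, class prior and encoder,
\begin{equation}\label{eq:cov}
\Ex\ \ge\ \sum_cw_c\tr G(\Sigma_c/\tau),\qquad\qquad \CW^2\le4v\le4\tau\big(\sqrt{2m\Ex}+\Ex\big).
\end{equation}
Both bounds are optimal up to absolute constants as $\tau\to0$, for each fixed prior and dimension:
\begin{enumerate}
\item[(a)] Given $\lambda_1,\dots,\lambda_{m-1}\ge0$ with sum at most $1$, there are feature laws for which every $\Sigma_c$ has eigenvalues $\lambda_1,\dots,\lambda_{m-1},0$ and $\Ex\le2\sum_iG(\lambda_i/\tau)+\log(1+2^{m-1}K\omega)$.
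\item[(b)] Given $m\ge3$ and $\varepsilon>0$, for all small $\tau$ there are feature laws with $\Ex\le\varepsilon$, $\CMMD=0$ and $\CW^2\ge\tau(\sqrt{(m-2)\varepsilon}+\varepsilon)$.
\end{enumerate}
\end{theorem}

Thus, at small excess loss, the guarantee for distributions is weaker than the one for means by a factor of order $\sqrt m$, and this cannot be avoided. The first inequality in \eqref{eq:cov} does not use the domains at all. For $D$ domains, mixed in class $c$ with arbitrary proportions $p_{d|c}$, it gives
\begin{equation}\label{eq:multi}
\sum_cw_c\sum_dp_{d|c}\|\mu_{d,c}-\mu_c\|^2\le\tau\big(\sqrt{2(D-1)\Ex}+\Ex\big).
\end{equation}
This covers unequal domain sizes and label shift.

\subsection{Contrastive Learning and class-separability}

\begin{definition}[Inter-class MMD]
$\IMMD^2=\sum_{c,c'}w_cw_{c'}\|\mu_c-\mu_{c'}\|^2$.
\end{definition}

For balanced classes the relation between the loss and the two discrepancies has a closed form. The proof, in Appendix~\ref{app:exact}, applies Jensen's inequality to groups of pairs, in the manner of \citet{graf} and \citet{lee}.

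\begin{theorem}\label{thm:exact}
Let $w_c=1/K$ and $\kappa=K/(K-1)$, and put $x=\CMMD^2/(4\tau)$ and $y=\kappa\,\IMMD^2/(2\tau)$. Every encoder satisfies $x+y/\kappa\le1/\tau$ and
\begin{equation}\label{eq:exactpop}
\Lo\ \ge\ \log\frac{\cosh x+(K-1)e^{-y}}K .
\end{equation}
If $\B$ consists of independent samples, $n\ge1$ per class and domain, then
\begin{equation}\label{eq:exactbatch}
\E\,\Lo_\B\ \ge\ \frac x{2n-1}+\log\big((n-1)e^x+ne^{-x}+2n(K-1)e^{-y}\big).
\end{equation}
If $m\ge2K$, both bounds are attained for all $x,y\ge0$ with $x+y/\kappa\le1/\tau$, and
\begin{equation}\label{eq:gamma}
\Gamma(x)=\log\big(q\cosh x+(1-q)e^{\kappa x}\big),\qquad q=\frac1{1+(K-1)e^{-\kappa/\tau}} .
\end{equation}
\end{theorem}

Solving \eqref{eq:exactpop} for $y$ gives the class-separability guarantee
\[
\IMMD^2\ \ge\ \frac{2\tau}\kappa\log\frac{K-1}{Ke^{\Lo}-\cosh x}\ \ge\ \frac{2\tau}\kappa\log\frac{K-1}{Ke^{\Lo}-1}.
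\]
The case $n=1$ of \eqref{eq:exactbatch} is the NT-Xent loss on $K$ images, each seen once in each domain.

\section{Illustration of Theorem~\ref{thm:main}}

Formula~\eqref{eq:gamma} shows why a linear law is not enough. The function $\Gamma$ there is convex and vanishes at zero, so the best coefficient in an inequality $\Ex\ge Cx$ is
\[
C=\Gamma'(0)=\frac K{e^{\kappa/\tau}+K-1}.
\]
This is exponentially small at low temperature. Table~\ref{tab} evaluates the resulting guarantee for three classes, as in the synthetic task of \citet{quintana}. The best linear bound is already vacuous at $\tau=0.2$, whereas \eqref{eq:cosh} improves as $\tau$ decreases.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Temperature $\tau$ & $5$ & $0.5$ & $0.2$ & $0.1$\\
\midrule
Bound from the best linear inequality & $0.22$ & $0.15$ & $4.8$ & $4.4\times10^3$\\
Bound from \eqref{eq:cosh} & $2.8$ & $0.28$ & $0.11$ & $0.057$\\
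\bottomrule
\end{tabular}
\caption{Upper bounds on $\CMMD^2$ for $K=3$ balanced classes, $m\ge6$ and $\Ex=0.01$, evaluated from the formulas. The trivial bound is $4$.}
\label{tab}
\end{table}

The same formula shows that the correction in \eqref{eq:lin} has the right order. As $K\to\infty$ with $m\ge2K$, we have $1-\Gamma'(0)\sim(e^{1/\tau}-1)/K$ and $\wm/\omega\sim e^{1/\tau}/K$. So the constant $30$ cannot be replaced by any number below $1$.

\section{Conclusions}

A small excess contrastive loss forces Domain Adaptation at every temperature, provided that positive pairs cross domains. The optimal guarantee on the CMMD is a $\log\cosh$ law when the sphere can separate the labels, and a linear law when the labels crowd it. The loss also matches the full class-conditional distributions, at the unavoidable price of a factor $\sqrt m$.

These results concern the value of the loss. They do not assert that the CMMD decreases at each training step, and they apply to the layer on which the loss is computed. The exact form of $\Gamma$ between the two regimes remains open in low dimension, as does the best constant in \eqref{eq:lin}.

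\begin{thebibliography}{99}
\bibitem[Awasthi et al.(2022)]{awasthi} P.~Awasthi, N.~Dikkala and P.~Kamath. Do more negative samples necessarily hurt in contrastive learning? \emph{ICML}, 2022.
\bibitem[Behnia and Thrampoulidis(2024)]{behnia} T.~Behnia and C.~Thrampoulidis. Supervised contrastive representation learning: Landscape analysis with unconstrained features. arXiv:2402.18884, 2024.
\bibitem[Chen et al.(2020)]{chen} T.~Chen, S.~Kornblith, M.~Norouzi and G.~Hinton. A simple framework for contrastive learning of visual representations. \emph{ICML}, 2020.
\bibitem[Graf et al.(2021)]{graf} F.~Graf, C.~Hofer, M.~Niethammer and R.~Kwitt. Dissecting supervised contrastive learning. \emph{ICML}, 2021.
\bibitem[Kang et al.(2019)]{kang} G.~Kang, L.~Jiang, Y.~Yang and A.~Hauptmann. Contrastive adaptation network for unsupervised domain adaptation. \emph{CVPR}, 2019.
\bibitem[Khosla et al.(2020)]{khosla} P.~Khosla et al. Supervised contrastive learning. \emph{NeurIPS}, 2020.
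\bibitem[Lee et al.(2025)]{lee} C.~Lee, J.~Oh, K.~Lee and J.~Sohn. A theoretical framework for preventing class collapse in supervised contrastive learning. \emph{AISTATS}, 2025.
\bibitem[Leinster and Meckes(2016)]{leinstermeckes} T.~Leinster and M.~Meckes. Maximizing diversity in biology and beyond. \emph{Entropy}, 18(3):88, 2016.
\bibitem[Leinster and Roff(2019)]{leinsterroff} T.~Leinster and E.~Roff. The maximum entropy of a metric space. arXiv:1908.11184, 2019.
\bibitem[Nguyen et al.(2026)]{nguyen} T.~Nguyen, S.~Aeron, D.~R.~Brown III and P.~Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
\bibitem[Quintana et al.(2025)]{quintana} G.~I.~Quintana, L.~Vancamberg, V.~Jugnon, A.~Desolneux and M.~Mougeot. Bridging contrastive learning and domain adaptation: Theoretical perspective and practical application. arXiv:2502.00052, 2025.
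\bibitem[Shen et al.(2022)]{shen} K.~Shen, R.~Jones, A.~Kumar, S.~M.~Xie, J.~Z.~HaoChen, T.~Ma and P.~Liang. Connect, not collapse: Explaining contrastive learning for unsupervised domain adaptation. \emph{ICML}, 2022.
\bibitem[Sinkhorn(1964)]{sinkhorn} R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.}, 35:876--879, 1964.
\bibitem[Wang and Isola(2020)]{wangisola} T.~Wang and P.~Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. \emph{ICML}, 2020.
\bibitem[Yeom et al.(2026)]{yeom} J.~Yeom, K.~Chae, H.~Lim, Y.~Oh, D.~Yang and T.~Kim. Robust domain generalization under divergent marginal and conditional distributions. arXiv:2602.02015, 2026.
\bibitem[Zhao et al.(2026)]{zhao} R.~Zhao, Y.~Chen, J.~Zhang, Z.~Zou and T.~Che. Shared Gaussianization: What Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299, 2026.
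\bibitem[Zou et al.(2026)]{zou} J.~Zou, J.~Chen, A.~\"Ozg\"ur and J.~Wang. A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The auxiliary lemmas are collected in Appendix~\ref{app:lemmas} and do not depend on the theorems. For a probability measure $\nu$ on $\Sp$ with mean $\mu_\nu$, we write
\[
J(\nu)=\beta(1-\|\mu_\nu\|^2)+U(\nu).
\]
This is the loss of a problem with a single class. We also write $S_c=g_{P_c}\le1$ and $R_c=\sum_{c'\ne c}w_{c'}S_{c'}$, so that $g_P=w_cS_c+R_c$.

\begin{proof}[Proof of \eqref{eq:cosh}]
Fix a class $c$. Let $Z\sim P_c$, let $\xi=\pm1$ indicate its domain, and put $f(Z)=\E[\xi\mid Z]$. Then $|f|\le1$, $\E f(Z)=0$, and $\E[f(Z)Z]=\E[\xi Z]$ has squared norm $s_c$. For $\rho\in[0,1)$, the function $h(z,z')=1+\rho f(z)f(z')$ is admissible in Lemma~\ref{lem:gibbs}, and
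\[
\iint h(z,z')\,(z-\mu_c)\cdot(z'-\mu_c)\,dP_c\,dP_c=\rho s_c .
\]
If $(Z',\xi')$ is an independent copy of $(Z,\xi)$, then $h(Z,Z')=\E[1+\rho\xi\xi'\mid Z,Z']$ and $\xi\xi'$ is a fair sign. Jensen's inequality gives
\[
\iint h\log h\,dP_c\,dP_c\le I(\rho):=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho).
\]
Hence $J(P_c)\ge\rho\beta s_c-I(\rho)$. At $\rho=\tanh(\beta s_c)$ the right side equals $\log\cosh(\beta s_c)$. By Lemma~\ref{lem:round} and convexity,
\[
\Ex\ge\sum_cw_c\log\cosh(\beta s_c)\ge\log\cosh x .
\]
Finally, $\operatorname{arccosh}(e^\Ex)=\Ex+\log(1+\sqrt{1-e^{-2\Ex}})\le\Ex+\sqrt{2\Ex}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lin}]
Put $t=\omega/30$. We show that $\Ex\ge(1-\wm/t)\beta v$. Since $\Ex\ge0$, we may assume $\wm\le t$, and then \eqref{eq:lin} follows from $v\ge s$.

Collapsing a class raises $U$ only slightly where the potential $F=g_P$ is large. It can be expensive on the compact set $H=\{F\le t\}$. We pay for this by moving a small random fraction of the classes into $H$, where the potential is far below its typical value.

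\emph{Step 1: a competitor.} Let $\alpha=P(H)$. If $\alpha>0$, take $e_H$ and $\nu_H$ from Lemma~\ref{lem:cap} and set
\[
\eta=t/e_H\le\tfrac1{30},\qquad\zeta=\eta\,\nu_H .
\]
If $\alpha=0$, set $\eta=0$ and $\zeta=0$. In both cases $\zeta$ has mass $\eta$, is carried by $H$, and satisfies
\begin{equation}\label{eq:zeta}
\int g_\zeta\,d\zeta=t\eta,\qquad\int g_\zeta\,dP=\int F\,d\zeta\le t\eta .
\end{equation}
We apply \eqref{eq:round} with $Q_c=(1-\eta)P_c+\zeta$. The argument of the logarithm there is at most
\[
F_c:=w_c+R_c+g_\zeta=F+w_c(1-S_c)+g_\zeta .
\]
We have $F_c\ge F$ everywhere, and $F_c\le2t+g_\zeta$ on $H$. By Jensen's inequality and \eqref{eq:zeta}, $\int\log F_c\,d\zeta\le\eta\log(3t)$. Define the nonnegative quantities
\[
T_{\rm out}=\sum_cw_c\int_{\Sp\setminus H}\log\frac{F_c}F\,dP_c,\qquad T_{\rm in}=\sum_cw_c\int_H\log\frac{F_c}F\,dP_c .
\]
Using $U(P)\ge\log\omega$ from Lemma~\ref{lem:cap} and $3t=\omega/10$, we obtain
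\begin{equation}\label{eq:comp}
\Lo^\star\le(1-\eta)\big(U(P)+T_{\rm out}+T_{\rm in}\big)+\eta\log(3t)\le U(P)+T_{\rm out}+T_{\rm in}-\eta\log10 .
\end{equation}

\emph{Step 2: the cost outside $H$.} Since $1-g(z,z')\le\beta(1-z\cdot z')$, we have $\int(1-S_c)\,dP_c\le\beta(1-\|\mu_c\|^2)$. Outside $H$, $\log(F_c/F)\le(F_c-F)/t$. Together with \eqref{eq:zeta}, this gives
\[
T_{\rm out}\le\frac{\wm}t\,\beta v+\eta .
\]

\emph{Step 3: the cost inside $H$.} If $\alpha=0$, then $T_{\rm in}=0$. Otherwise let $P_H$ be $P$ conditioned on $H$. Since $F\ge\alpha g_{P_H}$, Lemma~\ref{lem:cap} gives
\[
\int\log F\,dP_H\ge\log\alpha+U(P_H)\ge\log(\alpha e_H)=\log(\alpha t/\eta).
\]
The left side is at most $\log t$, so $\alpha\le\eta$. By Jensen's inequality and \eqref{eq:zeta},
\[
\int\log(2t+g_\zeta)\,dP_H\le\log(2t+t\eta/\alpha)\le\log(3t\eta/\alpha).
\]
Subtracting, and using $\log u\le u/e$, we get
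\[
T_{\rm in}\le2\alpha\log\frac{\sqrt3\,\eta}\alpha\le\frac{2\sqrt3}e\,\eta .
\]

\emph{Step 4: conclusion.} We have $1+2\sqrt3/e<2.28<\log10$. So \eqref{eq:comp} yields $\Lo^\star\le U(P)+(\wm/t)\beta v$, and \eqref{eq:dec} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Put $s=\tau x$. Let $\nu_d$ be the point mass at $\sqrt{1-s}\,e_1+(-1)^d\sqrt s\,e_2$, with $e_1,e_2$ orthonormal. The mixture $\nu$ has variance $s$. It satisfies $g_\nu=\frac12(1+e^{-2x})\ge\frac12$ on its support, so $J(\nu)=\log\cosh x$. Lemma~\ref{lem:rot} with $M=2$ gives the upper bounds in (a) and (b).

The lower bound in (a) is \eqref{eq:cosh}. For (b), Lemma~\ref{lem:cap} and \eqref{eq:dec} give $\Lo\ge x+\log\omega$, while \eqref{eq:round} with $Q_c=\sigma$ gives $\Lo^\star\le\log(\wm+\omega)$.

For (c), every probability measure $\nu$ has $U(\nu)\ge\log\omega\ge-\beta$. If $\nu$ has mean zero, Hoeffding's lemma gives $U(\nu)\le-\beta+\beta^2/2$. Since $\wm\le\frac12$, there is a closed planar polygon, possibly degenerate, with side lengths $w_c$. That is, there are unit vectors $u_c$ in a plane with $\sum_cw_cu_c=0$. Hence
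\[
-\beta\le\Lo^\star\le-\beta+\beta^2/2,
\]
and $\Gamma(x)\ge x-\beta^2/2$. Now choose unit vectors $u_c'\perp u_c$. The features $\sqrt{1-s}\,u_c+(-1)^d\sqrt s\,u_c'$ have $\mu=0$, $v=s$ and $\CMMD^2=4s$. This gives $\Gamma(x)\le x+\beta^2/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:batch}}\label{app:batch}

\begin{proof}
Fix the batch. For an anchor $i$ of class $c$, let $a_i$ be its mean similarity with the positives of its own domain, and $b_i$ with those of the other domain. With $\theta_c=1/(2n_c-1)$, its mean similarity with all positives is $\bar a_i=\frac{1-\theta_c}2a_i+\frac{1+\theta_c}2b_i$. Put
\[
S_i=\theta_c\sum_{j\in\mathcal P(i)}g(z_i,z_j)\le1,\qquad R_i=\sum_{l\text{ not of class }c}g(z_i,z_l).
\]
The $i$-th term of \eqref{eq:batch} equals
\[
\beta(1-\bar a_i)+\log\big((2n_c-1)S_i+R_i\big)\ \ge\ \big[\beta(1-\bar a_i)+\log S_i\big]+\log(2n_c-1+R_i).
\]
Collapse each class onto one of its features, chosen uniformly and independently across classes. By concavity of the logarithm, the expected loss of the collapsed batch is at most the average over $i$ of $\log(2n_c-1+R_i)$. This average is therefore at least $\Lo_\B^\star$.

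By Jensen's inequality within each domain, the bracket is at least $\psi_{\theta_c}(\beta(a_i-b_i)/2)$, where
\[
\psi_\theta(u)=\theta u+\log\big(\tfrac{1-\theta}2e^u+\tfrac{1+\theta}2e^{-u}\big).
\]
This function is concave in $\theta\in[0,1]$, with $\psi_0=\log\cosh$ and $\psi_1=0$. So $\psi_\theta\ge(1-\theta)\log\cosh$, and
\[
\Lo_\B-\Lo^\star_\B\ge\frac{2n-2}{2n-1}\cdot\frac1{|\B|}\sum_i\log\cosh\frac{\beta(a_i-b_i)}2 .
\]
The average of $\E[a_i-b_i]$ over class $c$ is $\frac12(\|\mu_{0,c}\|^2+\|\mu_{1,c}\|^2)-\mu_{0,c}\cdot\mu_{1,c}=2s_c$. Taking expectations and using the convexity of $\log\cosh$ proves the theorem.
\end{proof}

\section{Proof of Corollary~\ref{cor:ntxent}}\label{app:ntxent}

\begin{proof}
(a) Theorem~\ref{thm:main} applies with the $N$ images as labels, and $\wm/\omega\le e^{1/\tau}/N$. The domain is independent of the image. Hence, for a class $c$, the vector $\mu_{0,c}-\mu_{1,c}$ is the average of the corresponding differences over the images of that class. By convexity of the squared norm, the CMMD over classes is at most the CMMD over images.

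(b) Take $K$ classes with one image per class and domain, all distinct, so that $N=2K$. Use the identity augmentation and $m\ge N-1$. By \eqref{eq:star} below, applied with $N$ labels, sending the images to the vertices of a regular simplex minimizes the loss. Two vertices are at squared distance $2+2/(N-1)$, and this is the value of $\CMMD^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cov}}\label{app:cov}

\begin{proof}
The first inequality in \eqref{eq:cov} follows from Lemmas~\ref{lem:round} and~\ref{lem:gauss}.

For $r\le m$, let $v_r$ be the $w$-average of the sum of the $r$ largest eigenvalues of $\Sigma_c$. We have $G\ge0$, and $G(y)\ge\rho y-\frac{\rho^2}{2(1-\rho)}$ for every $\rho\in(0,1)$. Therefore
\begin{equation}\label{eq:topr}
\beta v_r\le\inf_{0<\rho<1}\Big[\frac\Ex\rho+\frac{r\rho}{2(1-\rho)}\Big]=\Ex+\sqrt{2r\Ex}.
\end{equation}
The case $r=m$ bounds $v$. Coupling $P_{0,c}$ and $P_{1,c}$ independently gives
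\[
\CW^2\le\sum_cw_c(2-2\mu_{0,c}\cdot\mu_{1,c})=2v+2s\le4v .
\]
For \eqref{eq:multi}, the covariance of the $D$ domain means of class $c$ is dominated by $\Sigma_c$ and has rank at most $r=\min(D-1,m)$. Its trace is thus at most the sum of the $r$ largest eigenvalues of $\Sigma_c$, and \eqref{eq:topr} applies.

For the examples, let $e_0,\dots,e_{m-1}$ be an orthonormal basis and let the $\xi_i$ be independent fair signs.

(a) Let $\nu_0=\nu_1=\nu$ be the law of $(1-\sum_i\lambda_i)^{1/2}e_0+\sum_i\sqrt{\lambda_i}\,\xi_ie_i$. Then $J(\nu)=\sum_i\log\cosh(\beta\lambda_i)$, and $g_\nu\ge2^{-(m-1)}$ on the support. Moreover
\[
G'(y)=\frac{2y}{1+\sqrt{1+4y^2}}\ge\frac y{1+y}\ge\frac12\tanh y,
\]
so $\log\cosh\le2G$. Lemma~\ref{lem:rot} gives the claim.

(b) Let $\ell=\lfloor(m-1)/2\rfloor$, $y=\max(\varepsilon,\sqrt{2\ell\varepsilon})$ and $v=\tau y$, with $\tau\le1/y$. Let $\nu_d$ be the law of
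\[
\sqrt{1-v}\,e_0+\sqrt{v/\ell}\,\sum_{i=1}^\ell\xi_ie_{d\ell+i}.
\]
The two laws have the same mean, and any point of one support is at squared distance $2v$ from any point of the other. For any rotated copies, then, $\CMMD=0$ and $\CW^2=2\tau y\ge\tau(\sqrt{(m-2)\varepsilon}+\varepsilon)$. The mixture $\nu$ satisfies
\[
J(\nu)=\log\frac{1+\cosh^\ell(y/\ell)}2<\ell\log\cosh(y/\ell)\le\min\Big(y,\frac{y^2}{2\ell}\Big)\le\varepsilon,
\]
and $J(\nu)$ does not depend on $\tau$. Lemma~\ref{lem:rot} gives $\Ex\le J(\nu)+\log(1+2^{\ell+1}K\omega)$, which is at most $\varepsilon$ for small $\tau$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
Put $A=\frac1K\sum_c\|\mu_c\|^2=1-v$ and $r=A-\|\mu\|^2=\frac12\IMMD^2$, so that $y=\beta\kappa r$. Then $r+s\le A+v=1$, which is the stated constraint.

Split the samples other than the anchor into three groups: same class and domain, same class and other domain, and other classes. Averaged over the anchor, the expected similarities with these groups are
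\[
\frac1{2K}\sum_{d,c}\|\mu_{d,c}\|^2=A+s,\qquad\frac1K\sum_c\mu_{0,c}\cdot\mu_{1,c}=A-s,\qquad\frac{\sum_{c\ne c'}\mu_c\cdot\mu_{c'}}{K(K-1)}=A-\kappa r .
\]
Apply Jensen's inequality to the exponential within each group. Then apply it to the convex log-sum-exp function, averaging over the anchor and the sampling. The expected logarithmic term of the loss is at least
\[
\beta A+\log\big(N_1e^x+N_2e^{-x}+N_3e^{-y}\big),
\]
where $N_1,N_2,N_3$ are the weights of the groups. In \eqref{eq:pop} the weights are $\frac1{2K},\frac1{2K},\frac{K-1}K$, and the subtracted term is $\beta A$. In \eqref{eq:batch} they are $n-1,\ n,\ 2n(K-1)$, and the subtracted term has mean $\beta A-x/(2n-1)$. This proves \eqref{eq:exactpop} and \eqref{eq:exactbatch}.

The right side of \eqref{eq:exactpop} is smallest at $x=0$, $y=\kappa\beta$. A regular simplex of unit vectors $u_1,\dots,u_K$ attains this value. We recover the known formula
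\begin{equation}\label{eq:star}
\Lo^\star=\log\frac{1+(K-1)e^{-\kappa\beta}}K\qquad(m\ge K-1).
\end{equation}

If $m\ge2K$, choose orthonormal $e_0,\dots,e_K$ orthogonal to the simplex. Given $r,s\ge0$ with $r+s\le1$, send class $c$ of domain $d$ to
\[
\sqrt r\,u_c+(-1)^d\sqrt s\,e_c+\sqrt{1-r-s}\,e_0 .
\]
These features have the prescribed $r$ and $s$. The similarities in the three groups are the constants $1$, $1-2s$ and $1-s-\kappa r$, so each use of Jensen's inequality is an equality. For fixed $x$, the best choice is $y=\kappa(\beta-x)$. Subtracting \eqref{eq:star} gives \eqref{eq:gamma}.
\end{proof}

\section{Useful lemmas}\label{app:lemmas}

Let $\nu$ be a probability measure on $\Sp$. We call a bounded, symmetric, measurable function $h\ge0$ \emph{admissible} if $\int h(z,z')\,d\nu(z')=1$ for $\nu$-almost every $z$. It is then the density of a coupling of $\nu$ with itself.

Two standard facts will be used. First, if $\nu$ has finite support and $k$ is a positive symmetric kernel, there is a positive function $a$ such that $a(z)a(z')k(z,z')$ is admissible \citep{sinkhorn}. Indeed, take $a=e^f$, where $f$ minimizes the coercive function $\frac12\iint k(z,z')e^{f(z)+f(z')}d\nu\,d\nu-\int f\,d\nu$. Second, $U$, $J$ and the covariance are weakly continuous in $\nu$, because $g$ is continuous and positive on the compact set $\Sp\times\Sp$.

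The first lemma is the Gibbs (Donsker--Varadhan) variational inequality.

\begin{lemma}\label{lem:gibbs}
For every admissible $h$, $U(\nu)\ge\iint h\log(g/h)\,d\nu\,d\nu$. Equivalently,
\[
J(\nu)\ge\beta\iint h(z,z')\,(z-\mu_\nu)\cdot(z'-\mu_\nu)\,d\nu\,d\nu-\iint h\log h\,d\nu\,d\nu .
\]
In particular, $J(\nu)\ge0$.
\end{lemma}

\begin{proof}
For almost every $z$, Jensen's inequality under $h(z,\cdot)\,d\nu$ gives $\log g_\nu(z)\ge\int h\log(g/h)\,d\nu(z')$. Integrate in $z$. The second form follows because both marginals of the coupling are $\nu$. For the last claim, take $h=1$.
\end{proof}

The next lemma makes the random representative argument of \citet{awasthi} quantitative.

\begin{lemma}\label{lem:round}
For all probability measures $Q_1,\dots,Q_K$ on $\Sp$,
\begin{equation}\label{eq:round}
\Lo^\star\le\sum_cw_c\int\log\Big(w_c+\sum_{c'\ne c}w_{c'}g_{Q_{c'}}\Big)dQ_c .
\end{equation}
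Consequently, $\Ex\ge\sum_cw_cJ(P_c)\ge0$.
\end{lemma}

\begin{proof}
Draw $u_c\sim Q_c$ independently. By definition,
\[
\Lo^\star\le\sum_cw_c\,\E\log\Big(w_c+\sum_{c'\ne c}w_{c'}g(u_c,u_{c'})\Big).
\]
Conditioning the $c$-th term on $u_c$ and using the concavity of the logarithm gives \eqref{eq:round}. Now take $Q_c=P_c$. Since $S_c\le1$, we have $g_P=w_cS_c+R_c\ge S_c(w_c+R_c)$. Hence $U(P)\ge\sum_cw_cU(P_c)+\Lo^\star$. Adding $\beta v$ to both sides proves the second claim.
\end{proof}

The following is a case of the maximum diversity theorem \citep{leinstermeckes,leinsterroff}. For $H=\Sp$ it is the optimality of the uniform law \citep{wangisola}.

\begin{lemma}\label{lem:cap}
Let $H\subseteq\Sp$ be compact and nonempty. Among probability measures $\nu$ on $H$, the energy $\int g_\nu\,d\nu$ attains its minimum $e_H$ at some $\nu_H$. Every probability measure $\nu$ on $H$ satisfies
\[
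U(\nu)\ge\log e_H\ge\log\omega .
\]
\end{lemma}

\begin{proof}
The minimum exists by weak compactness. The kernel $g$ is positive semidefinite and $g_\sigma\equiv\omega$. So
\[
\int g_\nu\,d\nu=\omega+\iint g\,d(\nu-\sigma)\,d(\nu-\sigma)\ge\omega,
\]
which gives $e_H\ge\omega$. For the other inequality we may assume, by continuity, that $\nu$ has finite support. Choose $a>0$ such that $h=a(z)a(z')g(z,z')$ is admissible, and put $\bar a=\int a\,d\nu$. Lemma~\ref{lem:gibbs} and Jensen's inequality give $U(\nu)\ge-2\int\log a\,d\nu\ge\log\bar a^{-2}$. The probability measure $a\nu/\bar a$ is carried by $H$ and has energy $\bar a^{-2}$, so $\bar a^{-2}\ge e_H$.
\end{proof}

\begin{lemma}\label{lem:rot}
Let $\nu_0,\nu_1$ be probability measures on $\Sp$, and suppose that $\nu=\frac12(\nu_0+\nu_1)$ satisfies $g_\nu\ge1/M$ on its support. There are orthogonal maps $O_1,\dots,O_K$ such that, if $P_{d,c}$ is the image of $\nu_d$ under $O_c$, then
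\[
\Ex\le J(\nu)+\log(1+MK\omega)\qquad\text{and}\qquad\Ex\le\beta v+\log(1+\wm/\omega).
\]
\end{lemma}

\begin{proof}
Draw the $O_c$ independently from the Haar measure. For $c'\ne c$ and fixed $z,z'$, we have $\E\,g(O_cz,O_{c'}z')=\omega$. By concavity of the logarithm, some choice of the $O_c$ satisfies
\[
\Lo\le\beta v+\sum_cw_c\int\log(w_cg_\nu+\omega)\,d\nu,\qquad v=1-\|\mu_\nu\|^2 .
\]
For the first bound, use $w_cg_\nu+\omega\le w_cg_\nu(1+M\omega/w_c)$. Jensen's inequality gives $\sum_cw_c\log(1+M\omega/w_c)\le\log(1+MK\omega)$. Dropping the terms between distinct classes in the definition of $\Lo^\star$ gives $\Lo^\star\ge\sum_cw_c\log w_c$. For the second bound, use $w_cg_\nu\le\wm$, and $\Lo^\star\ge\log\omega$ from Lemma~\ref{lem:cap}.
\end{proof}

The last lemma combines Lemma~\ref{lem:gibbs} with a Lagrangian form of the Gaussian self-coupling inequality, for which the credit belongs to \citet{zou}.

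\begin{lemma}\label{lem:gauss}
If $\nu$ has covariance $\Sigma$, then $J(\nu)\ge\tr G(\beta\Sigma)$.
\end{lemma}

\begin{proof}
By continuity we may assume that $\nu$ has finite support. Translate it to have mean zero. For $t\ge0$ let
\[
\Phi(t)=\max_{h\text{ admissible}}\iint h(z,z')\big(t\,z\cdot z'-\log h(z,z')\big)\,d\nu\,d\nu .
\]
Lemma~\ref{lem:gibbs} says that $\Phi(\beta)$ is a lower bound for the value of $J$ before the translation. Choose $a>0$ such that $h_t=a(z)a(z')e^{tz\cdot z'}$ is admissible. For any admissible $h$, the objective equals $-2\int\log a\,d\nu-\iint h\log(h/h_t)\,d\nu\,d\nu$. So $h_t$ is the maximizer.

Let $(Z,Z')$ have density $h_t$. The function $\Phi$ is convex, $\Phi(0)=0$, and $\E_t[Z\cdot Z']$ is a subgradient at $t$. Hence
\begin{equation}\label{eq:int}
\Phi(\beta)=\int_0^\beta\E_t[Z\cdot Z']\,dt .
\end{equation}
Fix $t>0$ and let $W=Z+Z'+t^{-1/2}V$, where $V$ is an independent standard Gaussian vector. In the joint density of $(Z,Z',W)$, the Gaussian factor cancels $e^{tz\cdot z'}$. So $Z$ and $Z'$ are independent and identically distributed given $W$.

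Let $u$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda>0$. Put $Y=\E[u\cdot Z\mid W]$ and $\gamma=\E[(u\cdot Z)(u\cdot Z')]$. Then
\[
\E Y^2=\gamma,\qquad\E[Y\,(u\cdot W)]=\lambda+\gamma,\qquad\E(u\cdot W)^2=2\lambda+2\gamma+1/t .
\]
The Cauchy--Schwarz inequality gives $(\lambda+\gamma)^2\le\gamma(2\lambda+2\gamma+1/t)$, that is, $t(\lambda^2-\gamma^2)\le\gamma$. Now $G'(y)$ is the nonnegative root $\rho$ of $y(1-\rho^2)=\rho$, and $\gamma\ge0$. Hence $\gamma\ge\lambda G'(t\lambda)$. Summing over an eigenbasis and integrating in \eqref{eq:int} gives $\Phi(\beta)\ge\tr G(\beta\Sigma)$.
\end{proof}

\end{document}
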